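# Unavoidable Point-Like Hierarchies in Euclidean Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a data set *hierarchical* if it can be split in two repeatedly, down to single points, so that every part is point-like in the sense of Moore. In the absence of ties, we show that these are exactly the sets on which data cohesion is symmetric for all weights. We then ask how large a subset, hierarchical in its own right, must occur among $n$ points of $\mathbb R^d$, where $d\ge2$. There is always one of size at least $n^{c\,d^{-2/3}(\ln d)^{-1/3}}$. For $n\ge e^d$, some sets without ties have none larger than $n^{C\,d^{-2/3}(\ln d)^{1/3}}$. For smaller $n$, the logarithm of the guaranteed size is $(\ln^2n/d)^{1/3}$, up to a factor $O((\ln d)^{1/3})$ and an additive term $O(\ln d)$. We also prove that hierarchical subsets of $\mathbb R^d$ have doubling dimension $O((d\ln d)^{1/3})$, which is sharp apart from the logarithm.

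## 1. Introduction

Data cohesion [8] measures how close two points are relative to their surroundings. Apart from the weights of the points, it uses only answers to the question "which of these three is the outlier?" Moore [12] developed its theory around *point-like* sets, whose members are interchangeable in every such question that involves a non-member. Given a partition into point-like sets, cohesion can be computed from the parts and from a quotient in which each part is one weighted point. As Moore notes, however, data may look well clustered and have no nontrivial partition of this kind. It is natural to ask how much point-like structure a data set must contain.

In this work, we consider that structure in its strongest form. A set is *hierarchical* if it can be split repeatedly into two point-like parts until only single points remain. Let $H(n,d)$ be the size of the largest hierarchical subset that is guaranteed among $n$ points of $\mathbb R^d$ with distinct pairwise distances. Our main result, Theorem 7.6, gives absolute constants $c,C>0$ such that, for all $n\ge3$ and $d\ge2$,

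$$
\frac{c\,\psi}{(\ln d)^{1/3}}\le\ln H(n,d)\le C\psi\,(\ln d)^{1/3}+C\ln d,
\qquad
\psi=\max\left\{\Big(\frac{\ln^2n}{d}\Big)^{1/3},\ \frac{\ln n}{d^{2/3}}\right\}.
$$

There are thus three regimes. For $n\le e^{\sqrt d}$, the guaranteed size is at most polynomial in $d$. For $n\ge e^d$, it is a power of $n$ with exponent $d^{-2/3+o(1)}$ as $d\to\infty$. Between these, its logarithm grows roughly as $(\ln n)^{2/3}$. The exponent depends on Euclidean geometry: for general metric spaces of doubling dimension $d$, the correct order is $1/d$.

Here is an informal account of the number $2/3$. Suppose that a balanced hierarchy has $h$ levels and that all its distances agree up to a constant factor. A typical level can then tolerate a relative error of only $1/h$. Keeping $2^h$ vectors orthogonal to within $1/h$ takes about $h^3$ dimensions. So roughly $2^{d^{1/3}}$ points of a hierarchy fit into one scale, although that scale has room for $2^d$ points. Most of our effort goes into showing that every data set achieves the corresponding rate.

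Section 3 defines hierarchical sets and discusses earlier work, and Section 4 characterizes them by the symmetry of cohesion. In Section 5 we find hierarchies within a bounded range of distances, and in Section 6 we combine different ranges. Section 7 proves the upper bounds and concludes with the main theorem.

## 2. Background and Notation

A dissimilarity space $(\mathcal X,\rho)$ is a finite set with a symmetric function satisfying $\rho(x,x)=0<\rho(x,y)$ for $x\ne y$. It is *generic* if different pairs of distinct points have different dissimilarities. Subsets of $\mathbb R^d$ carry the Euclidean distance, and $d\ge2$ throughout. Balls are closed. The letters $c,C$, with or without subscripts, denote positive absolute constants.

We write $xy|z$ when $\rho(x,y)<\min\{\rho(x,z),\rho(y,z)\}$, so that $z$ is the outlier. Suppose that $\mathcal X$ is generic and has a positive probability mass function $p$, and let $m(S)=\sum_{x\in S}p_x$. For $x\ne y$ and $x\ne w$, the local mass and the cohesion of [12] are

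$$
U(x,y)=1-m(\{z:xy|z\}),\qquad C_{\mathcal X}(x,w)=\sum_{y:\,xw|y}\frac{p_y}{U(x,y)}.
$$

We will not need the diagonal values.

A set *has distances in* $[a,b]$ if all distances between its distinct points lie in that interval. A metric space has *doubling dimension at most $k$* if every subset can be covered by at most $2^k$ sets of at most half its diameter. Repeated halving shows that a subset $Z$ of such a space with distances in $[s,\Phi s]$ satisfies

$$
|Z|\le(2\Phi)^k. \tag{2.1}
$$

We also use two standard volume bounds in $\mathbb R^d$. A set with distances in $[1,\Phi]$ has at most $(2\Phi+1)^d$ points. For $R\ge1$, a maximal $1$-separated subset of a ball of radius $R$ has at least $R^d$ points, with distances in $[1,2R]$.

## 3. Point-Like Sets and Hierarchies

We start from Moore's definition, stated relative to a subset $Y$ of the data.

**Definition 3.1** ([12]). A set $S\subseteq Y$ is *point-like in $Y$* if, for all $x,x'\in S$ and all $y,z\in Y$ that are not both in $S$, the statements $xy|z$ and $x'y|z$ are equivalent.

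**Definition 3.2.** A *binary hierarchy* on $Y$ is obtained by starting from $Y$ and splitting every set with at least two points into two nonempty *children*. The sets that arise, including $Y$, are its *clusters*. We call $Y$ *hierarchical* if it has a binary hierarchy whose clusters are all point-like in $Y$.

Let $H(\mathcal X)$ be the largest size of a hierarchical subset of $\mathcal X$. Let $H(n,d)$ be the minimum of $H(\mathcal X)$ over generic $n$-point sets $\mathcal X\subset\mathbb R^d$.

For a binary hierarchy, the point-like condition reduces to a simpler one.

**Proposition 3.3.** *The clusters of a binary hierarchy on $Y$ are all point-like in $Y$ if and only if every cluster $S$ satisfies*

$$
\rho(x,x')<\rho(x,y)\qquad\text{for all }x,x'\in S\text{ and }y\in Y\setminus S. \tag{3.1}
$$

*In that case, $xy|z$ holds exactly when some cluster contains $x$ and $y$ but not $z$. Nonempty subsets of hierarchical sets are hierarchical.*

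*Proof.* If $S$ is point-like, then $xx|y$ implies $x'x|y$, which gives (3.1).

Conversely, assume (3.1). If a cluster contains $x,y$ but not $z$, then $xy|z$. Given three distinct points, the smallest cluster containing them has a child containing exactly two, and those two must be the closest pair. This proves the stated description of $xy|z$ for distinct points. It is immediate when points coincide.

Now let $x,x'$ lie in a cluster $S$, let $y,z$ not both lie in $S$, and suppose that a cluster $T$ contains $x,y$ but not $z$. If $y\notin S$, then $T\supseteq S$, so $T$ witnesses $x'y|z$. If $y\in S$, then $z\notin S$, so $S$ is a witness. Hence $S$ is point-like.

Finally, intersecting the clusters with a subset preserves (3.1). ∎

Sets satisfying (3.1) go back to Apresjan [3] and appear as *strict separation* in the work of Balcan, Blum and Vempala [4]. By Proposition 3.3, hierarchical sets are those whose outlier responses come from a binary tree. Such a tree can be learned from $O(n\log n)$ adaptive queries [10].

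Our question is an ordinal counterpart of the metric Ramsey problem of Bourgain, Figiel and Milman [9]. Bartal, Linial, Mendel and Naor [6] proved that every finite metric space has a subset of polynomial size that is within constant distortion of an ultrametric; see also [11]. Small distortion does not control comparisons among nearly equal distances, however, and cohesion depends on all of them. The closest earlier results are the dichotomies of [7], which find subsets that are either nearly equilateral or far from equilateral. The next example shows that the first alternative is a real obstruction here.

**Example 3.4.** On $\{1,\dots,n\}$, let $\rho(i,j)=1-\delta|i-j|$ for $i\ne j$, where $\delta>0$ is small. The outlier of each triple is its middle element.

Suppose that four points form a hierarchical set. Some cluster is a pair $a<b$, and the other two points must satisfy $a<u<v<b$. Then $av|u$ holds and $bv|u$ does not, so the pair is not point-like. Thus $H\le3$.

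This space is a small perturbation of a regular simplex. It can therefore be realized in $\mathbb R^{n-1}$ and made generic without changing any outlier. Generic triples are hierarchical, so $H(n,d)=3$ for $3\le n\le d+1$.

## 4. Cohesion

In general $C_{\mathcal X}(x,w)\ne C_{\mathcal X}(w,x)$. The hierarchical spaces are exactly those in which no choice of weights produces such a discrepancy.

**Proposition 4.1.** *A generic space $\mathcal X$ is hierarchical if and only if $C_{\mathcal X}$ is symmetric for every positive probability mass function. In that case, for $x\ne w$,*

$$
C_{\mathcal X}(x,w)=\sum_T\frac{m(T\setminus T')}{m(T)}, \tag{4.1}
$$

*where $T$ runs over the clusters having a child $T'$ that contains both $x$ and $w$.*

*Proof.* Suppose that $\mathcal X$ is hierarchical. By Proposition 3.3, the sets $T\setminus T'$ partition $\{y:xw|y\}$, and $U(x,y)=m(T)$ for $y\in T\setminus T'$. This gives (4.1), which is symmetric.

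For the converse, we use induction on $|\mathcal X|$. Symmetry passes to subspaces, by letting the other masses tend to zero. Let $x,w$ be the closest pair, and let $y,z$ be two other points. For any positive mass function on $Y=\{x,w,y,z\}$,

$$
C_Y(x,w)=p_y+p_z+p_yp_z\left(\frac{\mathbf 1(xy|z)}{1-p_z}+\frac{\mathbf 1(xz|y)}{1-p_y}\right).
$$

When $p_y\ne p_z$, the three possible responses on $\{x,y,z\}$ give three different values. Symmetry therefore forces $\{w,y,z\}$ to have the corresponding response.

Take a hierarchy of point-like sets on $\mathcal X\setminus\{w\}$, add $w$ to every cluster containing $x$, and split the cluster $\{x,w\}$. The preceding paragraph, together with $xw|y$ for all other $y$, shows that (3.1) holds. ∎

Formula (4.1) can also be obtained by iterating the quotient formula of [12]. It shows that, on a hierarchical set, a more distant point never has larger cohesion than a nearer one.

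## 5. Hierarchies at a Single Scale

We now construct hierarchies in sets whose distances lie in a bounded range. They will need to survive small movements of their points.

**Definition 5.1.** A set has *margin* $\gamma>0$ if it has a binary hierarchy with $\rho(x,y)\ge\rho(x,x')+\gamma$ whenever a cluster contains two distinct points $x,x'$ but not $y$.

A set with a margin is hierarchical. Sets of one or two points have every margin.

**Proposition 5.2.** *Let $Z\subset\mathbb R^d$ have distances in $[1,\Phi]$, and let $h\ge1$ be an integer such that*

$$
\ln|Z|\ge10^4\,h\left(\sqrt{hd}+h+\ln(4\Phi)\right).
$$

*Then $Z$ has a subset of $2^h$ points with margin $1/(8\sqrt d)$.*

We will find a piece of $Z$ in which almost all distances are nearly equal, choose two slightly smaller pieces of it at random, and repeat. Passing to a dense smaller ball until the data look random is an idea used by Andoni and Razenshteyn [2] for nearest neighbor search. Here the tolerance must also adapt to each piece.

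Fix $Z$, $\Phi$ and $h$, and put $A=5h$. Let $\varepsilon_*$ be the largest power of $2$ not exceeding $\min\{1/16,\sqrt{A/d}\}$. Set $\mathcal E=\{1/16,1/32,\dots,\varepsilon_*\}$ and $B=A/\varepsilon_*$. Then

$$
\varepsilon_*\ge\frac1{16\sqrt d},\qquad 80\le B\le16A+2\sqrt{Ad}. \tag{5.1}
$$

**Definition 5.3.** A *cell* is a pair $(Y,r)$, where $r>0$ and $Y$ is a nonempty subset of $Z$ lying in some ball of radius $r$. Its *score* is

$$
W(Y,r)=\ln|Y|-256A\ln(4r).
$$

For $\varepsilon\in\mathcal E$, the cell is

- *$\varepsilon$-spread* if every ball of radius $e^{-\varepsilon^2}r$ contains at most $e^{-A}|Y|$ points of $Y$;
- *$\varepsilon$-shrinkable* if every $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$ has at least $e^{-16A/\varepsilon}|Y'|$ points in some ball of radius $e^{-4\varepsilon}r$.

A spread cell has at least two points, so its radius is at least $1/2$. The following lemma contains the Euclidean geometry that we need. It is proved in the Appendix.

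**Lemma 5.4.** *(i) If $(Y,r)$ is $\varepsilon$-spread, then all but at most $4e^{-A}|Y|^2$ ordered pairs $(x,y)\in Y^2$ satisfy*

$$
\sqrt2\,e^{-2\varepsilon}r\le|x-y|\le\sqrt2\,e^{\varepsilon}r. \tag{5.2}
$$

*(ii) Every cell is $\varepsilon_*$-shrinkable.*

We next find a cell that has both properties with the same tolerance.

**Lemma 5.5.** *Let $(Y,r)$ be a cell with $r\ge1/4$ and $W(Y,r)>83B$. Then, for some $\varepsilon\in\mathcal E$, there is an $\varepsilon$-spread and $\varepsilon$-shrinkable cell $(G,s)$ with*

$$
G\subseteq Y,\qquad s\le e^{-\varepsilon}r,\qquad W(G,s)\ge W(Y,r)-83B.
$$

*Proof.* If a cell is not $\varepsilon$-spread, we can multiply its radius by $e^{-\varepsilon^2}$ and keep more than an $e^{-A}$ fraction of its points. Call this an *$\varepsilon$-step*.

We first describe a *round*, which starts from a cell of positive score and radius at least $1/4$. Take $(1/16)$-steps until the cell is $(1/16)$-spread. These steps do not decrease the score. A cell of positive score and radius at least $1/4$ has more than one point, so its radius is in fact at least $1/2$. This persists from step to step, and hence the steps must stop.

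Suppose that the current cell is $\varepsilon$-spread but not $\varepsilon$-shrinkable. By Lemma 5.4(ii), $\varepsilon/2\in\mathcal E$. Pass to a subset $Y'$ that violates shrinkability, and take $(\varepsilon/2)$-steps until the cell is $(\varepsilon/2)$-spread. This needs fewer than $16/\varepsilon$ steps. Indeed, that many steps would multiply the radius by $e^{-4\varepsilon}$ and keep more than $e^{-16A/\varepsilon}|Y'|$ points, contrary to the choice of $Y'$. The score therefore falls by at most $\ln2+16A/\varepsilon\le17A/\varepsilon$.

Continuing in this way, the round ends with a cell that is both $\varepsilon$-spread and $\varepsilon$-shrinkable for some $\varepsilon\in\mathcal E$. Summing the losses at the earlier tolerances $2\varepsilon,4\varepsilon,\dots$ shows that the round loses at most $17A/\varepsilon$.

Start the first round from $(Y,r)$. Call a round *successful* if its final radius is at most $e^{-\varepsilon}r$, where $r$ is the original radius and $\varepsilon$ is the round's final tolerance. After an unsuccessful round, use shrinkability to multiply the radius by $e^{-4\varepsilon}$, at a further loss of at most $16A/\varepsilon$, and start another round. The new radius is at least $e^{-1/4}/2>1/4$.

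All later radii are at most $e^{-4\varepsilon}r$, so a later round ending with tolerance at most $\varepsilon$ is successful. The tolerances of unsuccessful rounds therefore increase strictly, and these rounds together lose at most $33A\sum_{\varepsilon\in\mathcal E}\varepsilon^{-1}\le66B$. In particular, each round starts with positive score. A successful round must occur, and it loses at most another $17B$. ∎

*Proof of Proposition 5.2.* We assign a random cell $(Y_v,r_v)$ to each vertex $v$ of the complete binary tree of depth $h$. The root receives $(Z,\Phi)$. By the hypothesis and (5.1), its score exceeds $100hB$. At an internal vertex $v$, proceed as follows.

1. Apply Lemma 5.5 repeatedly to the uncovered part of $Y_v$, with radius $r_v$, until the resulting disjoint cells cover at least half of $Y_v$. Choose one with probability proportional to its size. Call it $(G_v,s_v)$, and call its tolerance $\varepsilon_v$.
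2. Apply shrinkability repeatedly to the uncovered part of $G_v$, until at least half is covered. This gives disjoint cells of radius $e^{-4\varepsilon_v}s_v$, each with at least $e^{-16B}|G_v|/2$ points. Choose one for each child of $v$, independently and with probability proportional to size.

The radii remain at least $1/4$. From parent to child, the score falls by at most $99B+2\ln2\le100B$. Thus each internal vertex has score greater than $100B$, and each uncovered part in step 1 has score greater than $83B$, as Lemma 5.5 requires. At each leaf, choose a uniformly random point of its cell. Fresh randomness is used for every choice.

Conditional on the cell at $v$, a leaf $j$ levels below $v$ receives any given point with probability at most $4^j/|Y_v|$. This follows by induction, since each of the two selections is among disjoint sets covering at least half of the preceding set.

Now condition on $(G_v,s_v,\varepsilon_v)$. Two leaves below different children of $v$ receive independent points of $G_v$, and each takes any given value with probability at most $4^h/|G_v|$. By Lemma 5.4(i), they violate (5.2), with parameters $s_v$ and $\varepsilon_v$, with probability at most $4\cdot16^he^{-A}$.

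There are fewer than $4^h/2$ pairs of leaves, and $2\cdot64^he^{-5h}<1$. We may therefore fix an outcome in which every pair satisfies (5.2) at its lowest common ancestor. In particular, the $2^h$ chosen points are distinct.

Suppose that $x,x'$ have lowest common ancestor $u$, and that $x,y$ have lowest common ancestor $v$ strictly above $u$. Radii decrease down the tree, so

$$
|x-x'|\le\sqrt2\,e^{\varepsilon_u}s_u\le\sqrt2\,r_u\le\sqrt2\,e^{-4\varepsilon_v}s_v\le e^{-2\varepsilon_v}|x-y|.
$$

Since $|x-x'|\ge1$, this gives $|x-y|-|x-x'|\ge2\varepsilon_*\ge1/(8\sqrt d)$. ∎

## 6. Combining Scales

The reduction in this section works in any metric space and adapts arguments from metric Ramsey theory. The pruning of levels, the square-root inequality and the iterated example follow ideas of [5, 6].

We use the following case of a theorem of Mendel and Naor [11, Theorem 1.1]. *Every $n$-point metric space $(\mathcal X,\rho)$ has a subset of at least $\sqrt n$ points on which there is an ultrametric $\sigma$ with $\rho\le\sigma\le256\rho$.*

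**Proposition 6.1.** *Let $\mathcal X$ be an $n$-point metric space, and let $\alpha,\gamma\in(0,1]$. Suppose that, for every $s>0$, each $Z\subseteq\mathcal X$ with distances in $[s,2^{19}s/\gamma]$ has a subset of at least $|Z|^\alpha$ points with margin $\gamma s$. Then $H(\mathcal X)\ge n^{\alpha/8}$.*

*Proof.* Pass to the subset just described, and put $K=2^{11}/\gamma$. Form a tree whose vertices at level $i$ are the classes of the equivalence relation $\sigma\le K^i$. The levels range from one with a single class down to one consisting of singletons.

For $j\in\{0,1\}$, let $f_j(v)$ be the largest number of leaves below $v$ that can be retained if only levels congruent to $j$ modulo $2$ may branch. We claim that $f_0(v)f_1(v)$ is at least the number of leaves below $v$. If $v$ has level congruent to $j$ and children $u$, then

$$
f_j(v)f_{1-j}(v)=\Big(\sum_uf_j(u)\Big)\max_uf_{1-j}(u)\ge\sum_uf_0(u)f_1(u),
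$$

so the claim follows by induction. We may thus prune the tree so that at least $n^{1/4}$ leaves remain and only alternate levels branch.

We show by induction that a vertex with $q$ remaining leaves has a hierarchical subset of at least $q^{\alpha/2}$ of them. Only a branching vertex needs attention. Let $i$ be its level, and put $s=K^{i-1}/256$. Distances between points of different children lie in $[s,2^{19}s/\gamma]$. The remaining points of each child have diameter at most $K^{i-2}=\gamma s/8$.

Choose one remaining point to represent each child. Suppose that some of the representatives form a set with margin $\gamma s$, and replace each by a hierarchical subset of the remaining points of its child. The union satisfies (3.1). Indeed, distances within a child are smaller than distances between children. For points in three different children, replacing them by their representatives changes $\rho(x,y)-\rho(x,x')$ by at most $\gamma s/2$.

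Let $q_1\ge q_2\ge\cdots$ be the numbers of remaining leaves in the children. First suppose that $N^2q_N\ge q$ for some $N$. Applying the hypothesis to the first $N$ representatives gives a hierarchical set of size at least

$$
N^\alpha(q/N^2)^{\alpha/2}=q^{\alpha/2}.
$$

Otherwise, $q_N\le\min\{q_2,q/N^2\}$ for all $N\ge2$, and so

$$
q-q_1\le\int_1^\infty\min\{q_2,q/t^2\}\,dt=2\sqrt{qq_2}-q_2.
$$

This rearranges to $\sqrt{q_1}+\sqrt{q_2}\ge\sqrt q$. The first two children then supply at least $q_1^{\alpha/2}+q_2^{\alpha/2}\ge q^{\alpha/2}$ points. Applying the result at the root completes the proof. ∎

Keeping just two points at each scale gives a baseline, which is what the earlier metric methods yield on their own.

**Corollary 6.2.** *An $n$-point metric space of doubling dimension at most $k$, where $k\ge1$, has a hierarchical subset of size at least $n^{1/(160k)}$.*

*Proof.* Take $\gamma=1$ and $\alpha=1/(20k)$. By (2.1), each set $Z$ in Proposition 6.1 has $|Z|^\alpha\le2$. ∎

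**Example 6.3.** The order $1/k$ cannot be improved for general metrics. For an integer $k\ge2$, take Example 3.4 with $2^k$ points and distances in $(3/4,1)$. On words of length $j$ over these points, define the distance between $a$ and $b$ to be $4^{-l}\rho(a_l,b_l)$, where $l$ is the first position at which they differ.

Splitting a set at its first nonconstant position shows that this metric has doubling dimension at most $k$. In a hierarchical subset, each prefix has at most three continuations, by Example 3.4. Hence $H\le3^j=n^{(\log_23)/k}$. Both conclusions survive a sufficiently small perturbation to a generic metric.

## 7. The Role of Dimension and a Ramsey Theorem

We turn to the limits that dimension places on a hierarchy. The main observation is that differences of points within disjoint clusters tend to be almost orthogonal. This comes from the identity

$$
2\langle x-x',y-y'\rangle=\big(|x-y'|^2-|x-y|^2\big)-\big(|x'-y'|^2-|x'-y|^2\big). \tag{7.1}
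$$

We combine it with Welch's bound [13] and a standard consequence of that bound; see also [1]. The Appendix recalls the proof.

**Lemma 7.1.** *Let $u_1,\dots,u_k$ be unit vectors in $\mathbb R^d$. Then $\sum_{i,j}\langle u_i,u_j\rangle^2\ge k^2/d$. If $t\in\{1,\dots,d\}$ and $|\langle u_i,u_j\rangle|\le\sqrt{t/(12d)}$ for all $i\ne j$, then $k\le2d^t$.*

**Lemma 7.2.** *Let $S_1,\dots,S_b$ be disjoint clusters of a hierarchical set in $\mathbb R^d$. Choose $x_i,x_i'\in S_i$ with $|x_i-x_i'|\ge1$, and let $P$ be the set of chosen points. Let $0<\lambda\le d/2$. Suppose that, for each $i$ and each $x\in\{x_i,x_i'\}$, the numbers $|x-y|^2$ with $y\in P\setminus S_i$ lie in an interval of length $\lambda$. Then*

$$
\ln b\le4(\lambda^2d\ln d)^{1/3}+\ln(2d).
$$

*Proof.* For a cluster $T\supsetneq S_i$, let $P_{i,T}$ be the set of points of $P$ in the child of $T$ that does not contain $S_i$. Put

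$$
w_i(T)=\frac12\sum_{x\in\{x_i,x_i'\}}\Big(\max_{y\in P_{i,T}}|x-y|^2-\min_{y\in P_{i,T}}|x-y|^2\Big),
$$

with $w_i(T)=0$ if $P_{i,T}$ is empty. For fixed $x$, condition (3.1) makes the ranges of squared distances for different $T$ disjoint. Hence $\sum_Tw_i(T)\le\lambda$.

Let $z_i=x_i-x_i'$. If $T$ is the smallest cluster containing $S_i$ and $S_j$, where $i\ne j$, then (7.1) and symmetry give

$$
|\langle z_i,z_j\rangle|\le\min\{w_i(T),w_j(T)\}. \tag{7.2}
$$

Set $t=\lceil(\lambda^2d/\ln^2d)^{1/3}\rceil$, which is at most $d$, and set $\delta=\sqrt{t/(12d)}$. Call $T$ *wide for $i$* if $w_i(T)>\delta$. At most $\lambda/\delta$ clusters are wide for any given $i$.

At each non-singleton cluster, choose one child by an independent fair coin. Keep the index $i$ if, at every cluster wide for $i$, the chosen child contains $S_i$. Some outcome keeps at least $b\,2^{-\lambda/\delta}$ indices.

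If $i$ and $j$ are both kept, their smallest common cluster cannot be wide for both. By (7.2), $|\langle z_i,z_j\rangle|\le\delta$. Since $|z_i|\ge1$, the same bound holds for the normalized vectors. Lemma 7.1 gives $b\le2d^t\,2^{\lambda/\delta}$, and substituting the values of $t$ and $\delta$ proves the claim. ∎

An unbalanced hierarchy may have few disjoint non-singleton clusters, so we also bound its depth.

**Lemma 7.3.** *In a hierarchical subset of $\mathbb R^d$ with distances in $[1,4]$, every chain of clusters has at most $67d$ members.*

*Proof.* Given a chain $S_1\subsetneq\dots\subsetneq S_{2k}$, put $S_0=\emptyset$ and choose $y_j\in S_j\setminus S_{j-1}$. For fixed $i$, condition (3.1) shows that $|y_i-y_j|^2$ increases with $j>i$. Its increments sum to at most $16$.

Put $z_i=y_{2i}-y_{2i-1}$. By (7.1), $\sum_{j>i}|\langle z_i,z_j\rangle|\le16$. The unit vectors $u_i=z_i/|z_i|$ satisfy $\langle u_i,u_j\rangle^2\le|\langle z_i,z_j\rangle|$, so Lemma 7.1 gives $k^2/d\le k+32k$. Thus $k\le33d$, and a chain has at most $66d+1$ members. ∎

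It follows that hierarchical data occupy very little of the available dimension.

**Theorem 7.4.** *For $d\ge2$, every hierarchical subset of $\mathbb R^d$ has doubling dimension at most $C(d\ln d)^{1/3}$. Some hierarchical subset of $\mathbb R^d$ has doubling dimension at least $c\,d^{1/3}$.*

*Proof.* For the upper bound, we may assume $d\ge32$ by enlarging $C$. Let $Y$ be hierarchical with at least two points and distances in $[1,4]$. Let $b$ be its number of two-point clusters. Each of the $|Y|-1$ non-singleton clusters contains one of these, so Lemma 7.3 gives $|Y|-1\le67db$. Lemma 7.2 with $\lambda=16$ now gives $\ln|Y|\le C(d\ln d)^{1/3}$.

Consider a subset of diameter $\Delta>0$ in an arbitrary hierarchical set. After rescaling, the preceding bound applies to a maximal $(\Delta/4)$-separated subset of it. The balls of radius $\Delta/4$ about those points give the required cover.

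For the lower bound, take at least $2^d$ points with distances in $[1,4]$, and let $h=\lfloor c_0d^{1/3}\rfloor$ with $c_0$ small. If $h\ge1$, Proposition 5.2 gives a hierarchical subset of size $2^h$. By (2.1), its doubling dimension is at least $h/3$. If $h=0$, a two-point set suffices. ∎

In particular, a hierarchical set of $n$ points with distances in $[1,4]$ requires $d\ln d\ge c\ln^3n$.

**Example 7.5.** Fix $d$, and sample $n$ points independently from a bounded density on $[0,1]^d$. Let $k$ be the upper bound in Theorem 7.4. Any hierarchical subset can be covered by $O_d(n^{k/d})$ sets of diameter at most $n^{-1/d}$. A Chernoff bound on a grid shows that, with probability tending to one, every set of that diameter contains $O(\ln n)$ sample points, where the constant depends on $d$ and the density. Thus $H\le n^{k/d+o(1)}$. By the next theorem, such samples are extremal up to a factor $O((\ln d)^{2/3})$ in the exponent.

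We can now prove the main result.

**Theorem 7.6.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge3$ and $d\ge2$, and put $L=\ln n$.*

*(i) Every $n$-point set $\mathcal X\subset\mathbb R^d$, generic or not, satisfies*

$$
\ln H(\mathcal X)\ge c\max\left\{\Big(\frac{L^2}d\Big)^{1/3},\ \frac{L}{(d^2\ln d)^{1/3}}\right\}.
$$

*(ii) Some generic $n$-point set $\mathcal X\subset\mathbb R^d$ satisfies*

$$
\ln H(\mathcal X)\le C(\ln d)^{1/3}\max\left\{\Big(\frac{L^2}d\Big)^{1/3},\ \frac L{d^{2/3}}\right\}+C\ln d.
$$

*Proof.* (i) We apply Proposition 6.1 with $\gamma=1/(8\sqrt d)$. After rescaling, consider a subset $Z$ with $N\ge2$ points and distances in $[1,\Phi]$, where $\Phi=2^{22}\sqrt d$. Put $M=\min\{L,d\ln d\}$. The volume bound and $N\le n$ give $\ln N\le C_1M$.

Let $h=\lfloor c_1(\ln^2N/d)^{1/3}\rfloor$. If $c_1$ is small, then $h\le d$. Also $\ln(4\Phi)\le20\sqrt d$. When $h\ge1$, we therefore have

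$$
10^4h\left(\sqrt{hd}+h+\ln(4\Phi)\right)\le22\cdot10^4\,h^{3/2}\sqrt d\le\ln N,
$$

again for $c_1$ small. Use Proposition 5.2 when $h\ge1$, and any two points when $h=0$. This gives a subset with margin $\gamma$ and size

$$
2^{\max\{h,1\}}\ge\exp\!\big(c_2(\ln^2N/d)^{1/3}\big)\ge N^\alpha,\qquad\alpha=c_3(dM)^{-1/3}\le1.
$$

Proposition 6.1 yields $\ln H(\mathcal X)\ge\alpha L/8$, which is the assertion.

(ii) First suppose that $L\ge d/16$. By the volume bound, a small perturbation and rescaling, there is a generic $n$-point set with distances in $[1,4n^{1/d}]$. Theorem 7.4 and (2.1) give

$$
\ln H(\mathcal X)\le C(d\ln d)^{1/3}\Big(\ln8+\frac Ld\Big)\le C_2(\ln d)^{1/3}\frac L{d^{2/3}}.
$$

Now suppose that $L<d/16$. We may assume $n\ge d$, since otherwise $\ln H\le\ln d$. Put $\eta=16L/d$. We claim that there is a generic set $\mathcal X$ of $n$ unit vectors such that

- (a) distinct vectors have inner product less than $1/2$;
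- (b) for any $d$ distinct vectors and any signs, $\big|d^{-1}\sum_{i=1}^d\pm x_i\big|^2<\eta$.

Choose all coordinates independently and uniformly from $\{\pm d^{-1/2}\}$. By Hoeffding's inequality, (a) fails with probability at most $\frac12n^2e^{-d/8}<\frac12$. Each coordinate $\xi$ of a fixed signed sum of $d$ vectors is sub-Gaussian with variance parameter $1$, so $\mathbb Ee^{\xi^2/4}\le\sqrt2$. The coordinates are independent. Hence (b) fails with probability at most

$$
(2n)^d\,2^{d/2}e^{-4dL}=(2^{3/2}n^{-3})^d<\tfrac12.
$$

Some outcome therefore has both properties. They are strict inequalities, so a small perturbation on the sphere makes the set generic. This proves the claim.

By (a), $\mathcal X$ has distances in $[1,2]$. By (b), if $a$ is the average of $d$ distinct points of $\mathcal X$, then

$$
\text{fewer than $d$ points }x\in\mathcal X\text{ satisfy }|\langle x,a\rangle|>\eta. \tag{7.3}
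$$

Otherwise a signed average of $d$ such points would have inner product greater than $\eta$ with $a$, although both vectors have length less than $\sqrt\eta$.

Let $Y\subseteq\mathcal X$ be hierarchical. Call a cluster *large* if it has at least $2d$ points. We may assume that $Y$ is large. Let $S_1,\dots,S_b$ be the minimal large clusters, which are disjoint. By Lemma 7.3, there are at most $67db$ large clusters. Every point lies in a non-large child of a large cluster, so

$$
|Y|\le268\,d^2b. \tag{7.4}
$$

If $b=1$, we are done. Otherwise, consider the smallest cluster containing all the $S_i$. One of its children, $T$, contains at least $b/2$ of them, and the other contains at least one. Let $a_0$ be the average of $d$ points of that other child. For each $S_i\subseteq T$, let $a_i$ be the average of $d$ points of $S_i$.

By (7.3), each such $S_i$ has two distinct points $x_i,x_i'$ whose inner products with both $a_0$ and $a_i$ lie in $[-\eta,\eta]$. Let $x$ be either of them, and let $y\in T\setminus S_i$. Among unit vectors, smaller distance means larger inner product. Applying (3.1) to $T$ and to $S_i$, and averaging, gives

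$$
-\eta\le\langle x,a_0\rangle\le\langle x,y\rangle\le\langle x,a_i\rangle\le\eta.
$$

Thus Lemma 7.2 applies to the clusters $S_i\subseteq T$, with $\lambda=4\eta=64L/d<4\le d/2$. It gives

$$
\ln(b/2)\le64\,(L^2\ln d/d)^{1/3}+\ln(2d).
$$

Together with (7.4), this completes the proof. ∎

## 8. Future Directions

Every large data set in a fixed Euclidean space has a subset of polynomial size that decomposes completely into point-like sets. The parts need only be point-like within that subset, and we have not tried to make the constants practical.

A factor of order $(\ln d)^{2/3}$ remains between the bounds for $n\ge e^d$. The logarithm in the upper bound comes from counting almost orthogonal vectors, and the one in the lower bound comes from separating consecutive scales. For $n\le e^{\sqrt d}$, our general bounds place $H(n,d)$ only between $3$ and a polynomial in $d$. It would be interesting to know when the first four-point hierarchy becomes unavoidable, and which exponent replaces $2/3$ for other norms.

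## 9. Appendix

*Proof of Lemma 5.4.* After translating and rescaling, we may assume that $r=1$ and that $Y$ lies in the unit ball.

(i) At most $2e^{-A}|Y|^2$ pairs have a member of norm at most $e^{-\varepsilon^2}$. Fix $x$ of larger norm, and put $\theta=x/|x|$. If $\pm\langle y,\theta\rangle\ge2\varepsilon$, then

$$
|y\mp2\varepsilon\theta|^2\le1-4\varepsilon^2\le e^{-2\varepsilon^2}.
$$

Since the cell is spread, at most $2e^{-A}|Y|$ points $y$ are of this kind. Every remaining pair satisfies

$$
e^{-4\varepsilon}\le e^{-2\varepsilon^2}-2\varepsilon\le\tfrac12|x-y|^2\le1+2\varepsilon\le e^{2\varepsilon},
$$

where the first inequality uses $\varepsilon\le1/16$. This is (5.2).

(ii) Put $\varepsilon=\varepsilon_*$ and $t=(1-e^{-8\varepsilon})^{1/2}$, so that $4\varepsilon\le t^2\le1/2$. Let $\theta$ be a uniformly random unit vector. If $|x|\le1$ and $\langle x,\theta\rangle\ge t|x|$, then convexity in $|x|$ gives

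$$
|x-t\theta|^2\le|x|^2-2t^2|x|+t^2\le\max\{t^2,1-t^2\}=e^{-8\varepsilon}.
$$

Let $\omega_d$ be the volume of the unit ball. The sector over the relevant spherical cap contains a cone of height $t$ and base radius $\sqrt{1-t^2}$. Since $\omega_d\le2\omega_{d-1}$, the event above has probability at least

$$
\frac{t(1-t^2)^{(d-1)/2}\,\omega_{d-1}}{d\,\omega_d}\ge\frac{\sqrt\varepsilon}{d}\,e^{-4\varepsilon d}.
$$

As $d\le A/\varepsilon^2$, the negative logarithm of the right side is at most

$$
4A/\varepsilon+\ln A+\tfrac52\ln(1/\varepsilon)\le16A/\varepsilon.
$$

Averaging over any $Y'\subseteq Y$ gives a ball of radius $e^{-4\varepsilon}$ that contains at least $e^{-16A/\varepsilon}|Y'|$ of its points. ∎

*Proof of Lemma 7.1.* The matrix with entries $\langle u_i,u_j\rangle^t$ is the Gram matrix of the symmetric tensors $u_i^{\otimes t}$. It has trace $k$ and rank at most $R=\binom{d+t-1}{t}$. Cauchy–Schwarz applied to its eigenvalues gives

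$$
\sum_{i,j}\langle u_i,u_j\rangle^{2t}\ge k^2/R.
$$

The first assertion is the case $t=1$. For $t\le d$ we have $R\le(2ed/t)^t$, so $R\,(t/(12d))^t\le1/2$. Under the hypothesis of the second assertion, it follows that $k^2/R\le k+k^2/(2R)$. Hence $k\le2R\le2d^t$. ∎
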